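# An elementary proof of asymptotic normality for the joint model of grid points and responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gervini and Baur (2020) model functional data with informative grid points as replications of a marked Cox process, and show that their penalized maximum likelihood estimator is asymptotically normal. We give a simpler proof in the same setting: a bounded region, a fixed bounded basis spanning the true functional parameters, distinct positive component variances, identified signs, and smoothing parameters $\xi_n$ with $\sqrt n\,\xi_n$ convergent. The limit is read off one linear system, without a preliminary rate of convergence, tangent cones, stochastic equicontinuity or argmax theorems. A single bound on the derivatives of the density justifies this system and also drives the proof of consistency.

*Key words:* Cox process; Lagrange multipliers; latent variables; penalized likelihood.

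## 1 Introduction

In longitudinal studies, the times at which a curve is measured may carry information about the curve. Gervini and Baur (2020) describe this dependence through correlated Karhunen–Loève scores, and estimate the model by penalized likelihood under orthonormality constraints. Their main result is the asymptotic distribution of the estimator (Theorem 2 of the article, Theorem 5 of its supplement).

Their proof, the only one we know of, follows Geyer (1994); Gervini (2019) takes the same route for a related model. It obtains consistency from an argmax theorem and the rate $n^{-1/2}$ from stochastic equicontinuity. It then passes to the limit in both the rescaled likelihood and the rescaled parameter space, and maximizes over a tangent cone.

Here we replace everything after consistency by one linear system. The constraints are quadratic, so they can be linearized exactly, and together with the Lagrange condition they determine $\sqrt n(\hat\theta_n-\theta_0)$. Systems of this kind go back to Aitchison and Silvey (1958) and, for singular information matrices, to Silvey (1959). To use one here, we must control a likelihood that has no closed form, on a parameter space that is not compact. Our main tool is Lemma 1, which bounds the derivatives of the density polynomially in both the data and the parameter. Apart from calculus and the moment formulas of the Poisson process, we then need only the inequalities of Markov and Jensen, the law of large numbers and the central limit theorem.

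For consistency we use the argument of Wald (1949) on a compact set. Outside it, we let part of the sample drive the likelihood down and control the rest by Markov's inequality on a finite net. This is close to the subset argument of Jiang (2013) and Ekvall and Jones (2020). The function $\log(1+f/f_0)$ that appears there is also used, up to a constant, by Gervini and Baur, following Van der Vaart (2000, ch. 5).

No lemma of the original paper is used. We also avoid two steps of its proof that do not hold as written. The first is that the density vanishes as $\|\theta\|\to\infty$: for a subject with no observations, the density does not depend on the mean response. The second is that Fisher's information matrix is positive definite: rescaling a component and its score reciprocally leaves the density unchanged. The theorem itself is unaffected.

## 2 Estimation

### 2.1 The model

Let $\mathcal S$ be the observation region and $\gamma:\mathcal S\to\mathbb R^q$ the vector of basis functions. As is the case for splines or kernels on a bounded region, $\mathcal S$ has finite measure, $\gamma$ is bounded and measurable, and $J=\int\gamma\gamma^T$ is positive definite.

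The data are independent copies $Z_1,\dots,Z_n$ of $Z=(x,m,y)$, with grid points $x=(x_1,\dots,x_m)$ and responses $y=(y_1,\dots,y_m)$. The latent scores $(u,v)\in\mathbb R^{p_1+p_2}$ are $N(0,\Sigma)$, where

$$\Sigma=\begin{pmatrix}\operatorname{diag}(\sigma_u^2)&\Sigma_{uv}\\ \Sigma_{uv}^T&\operatorname{diag}(\sigma_v^2)\end{pmatrix}.$$

Put $a=c_0+Cu$ and $b=d_0+Dv$, with $C=(c_1,\dots,c_{p_1})$ and $D=(d_1,\dots,d_{p_2})$. Given the scores, the $x_j$ form a Poisson process with intensity $\exp(a^T\gamma)$, and $y_j=b^T\gamma(x_j)+\eta_j$ with independent $N(0,\sigma^2)$ errors. The parameter is

$$\theta=(\operatorname{vec}\Sigma_{uv},c_0,\operatorname{vec}C,d_0,\operatorname{vec}D,\sigma_u^2,\sigma_v^2,\sigma^2)\in\mathbb R^s.$$

Let $h(\theta)$ list the entries on and above the diagonals of $C^TJC-I$ and $D^TJD-I$. The parameter space $\Theta$ is defined by

$$h(\theta)=0,\quad \sigma^2>0,\quad \Sigma>0,\quad \sigma_{u1}^2>\dots>\sigma_{up_1}^2,\quad \sigma_{v1}^2>\dots>\sigma_{vp_2}^2,$$

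together with $c_{k1}\ge0$ and $d_{k1}\ge0$ for $k\ge1$. We write $\bar\Theta$ for the set obtained by making all these inequalities weak, except $\sigma^2>0$.

### 2.2 Conditional and marginal densities

Let $\Gamma$ be the matrix with rows $\gamma(x_j)^T$, and let $\Lambda(a)=\int\exp(a^T\gamma)$. We absorb the factor $1/\{m!(2\pi)^{m/2}\}$ into the dominating measure $dz$. The conditional density of $Z$ is then

$$f(z\mid a,b,\sigma)=\exp\Big\{\sum_{j=1}^m a^T\gamma(x_j)-\Lambda(a)\Big\}\times\sigma^{-m}\exp\Big\{-\frac{\|y-\Gamma b\|^2}{2\sigma^2}\Big\}.\tag{1}$$

Write $(a,b)=\alpha+L\varepsilon$, with $\varepsilon$ standard normal, $\alpha=(c_0,d_0)$ and $L=\operatorname{diag}(C,D)\Sigma^{1/2}$. The marginal density $f_\theta$ is the expectation of (1) over $\varepsilon$, and it is positive everywhere. It depends on $\theta$ only through $\tau=(\alpha,L,\sigma)$, so we also write it as $f_\tau$. In this form it is a probability density for every $\alpha$, $L$ and $\sigma>0$.

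The covariance matrix $K=LL^T$ of $(a,b)$ has blocks

$$K_{11}=C\operatorname{diag}(\sigma_u^2)C^T,\qquad K_{22}=D\operatorname{diag}(\sigma_v^2)D^T,\qquad K_{12}=C\Sigma_{uv}D^T.$$

When $h(\theta)=0$, therefore,

$$\Sigma=Q^TKQ,\qquad Q=\operatorname{diag}(JC,JD).\tag{2}$$

### 2.3 The penalized estimator

The estimator $\hat\theta_n$ is a random vector that maximizes

$$\ell_n(\theta)=\frac1n\sum_{i=1}^n\log f_\theta(Z_i)-\xi_n^TP(\theta)$$

over $\Theta$ whenever a maximizer exists. Here $\xi_n\in[0,\infty)^4$ and

$$P(\theta)=\big(c_0^T\Omega c_0,\ \operatorname{tr}(C^T\Omega C),\ d_0^T\Omega d_0,\ \operatorname{tr}(D^T\Omega D)\big)^T$$

for a nonnegative definite roughness matrix $\Omega$.

## 3 Asymptotics

The assumptions are those of Gervini and Baur.

- **A1** Each estimated component has a positive first nonzero coefficient. We use only that $\hat\theta_n\in\Theta$.
- **A2** The true density is $f_0=f_{\theta_0}$, where $\theta_0\in\Theta$ has $c_{k1}>0$ and $d_{k1}>0$ for all $k\ge1$.
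- **A3** $\xi_n\to0$.
- **A4** $\sqrt n\,\xi_n\to\kappa$, with $\kappa$ finite.

Let $F_0=E_{\theta_0}(\nabla\log f_0\,\nabla\log f_0^T)$ be Fisher's information matrix, with derivatives taken in $\mathbb R^s$. Let $A(\theta)$ and $\mathsf DP(\theta)$ be the Jacobian matrices of $h$ and $P$. Put $A=A(\theta_0)$, and let the rows of $B$ be an orthonormal basis of $\ker A$.

We first bound the derivatives of the density and check identifiability. We then prove consistency and solve the linear system. The sizes of the parameter and of the data are measured by

$$r=r(\tau)=\|\alpha\|+\|L\|+\sigma+\sigma^{-1}\ge2,\qquad W=W(z)=1+\sum_{j=1}^m e^{|y_j|}\ge1+m+\|y\|.$$

The letter $M$, with or without subscripts, denotes positive constants, and $\lesssim$ denotes inequality up to a constant factor.

Given $\varepsilon$, the variable $W-1$ is compound Poisson. Each of its cumulants is at most $e^{M(1+\|\varepsilon\|)}$ for some $M$, uniformly for $\tau$ in a compact set. Hence *every moment of $W$ is finite, and bounded on compact sets of $\tau$*.

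### 3.1 Derivatives of the density

**Lemma 1.** *There is an integer $\beta\ge1$ with the following property. Let $\tau'$ range over a compact set, let $z$ and $\tau$ be arbitrary, and let $\partial$ be a partial derivative in $\tau$ of order at most three. Then, with constants free of $z$, $\tau$ and $\tau'$,*

$$|\log f_{\tau'}(z)|\lesssim W^2,\qquad |\partial f_\tau(z)|\lesssim\{r(\tau)W\}^\beta\{f_\tau(z)+f_{\tau'}(z)\}.$$

*Proof.* Absorbing the normal constant into $d\varepsilon$, we have $f_\tau=\int e^{-H}d\varepsilon$ with

$$H=\Lambda(a)+\frac{\|\varepsilon\|^2}2+\frac{\|y-\Gamma b\|^2}{2\sigma^2}-\sum_j a^T\gamma(x_j)+m\log\sigma.$$

Let $U=\Lambda(a)+\|\varepsilon\|^2/4$. The last two terms of $H$ are $\lesssim rW(1+\|\varepsilon\|)$ in absolute value, so

$$H\ge U-M_1(rW)^2.\tag{3}$$

This gives $\log f_{\tau'}\lesssim W^2$. At $\tau'$ we also have $H\lesssim W^2$ for $\|\varepsilon\|\le1$, so $f_{\tau'}\ge e^{-M_2W^2}$. The first bound follows.

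Up to order three, the $\tau$-derivatives of $\Lambda(a)$ are $\lesssim(1+\|\varepsilon\|)^3\Lambda(a)$. Those of the other terms of $H$ are bounded by polynomials in $r$, $W$ and $\|\varepsilon\|$. Hence, for some $\beta$,

$$|\partial e^{-H}|\lesssim(rW+U)^{\beta/2}e^{-H}.\tag{4}$$

Moreover,

$$(rW+U)^{\beta/2}e^{-U/2}\lesssim(rW)^\beta e^{-\|\varepsilon\|^2/16}.\tag{5}$$

By (3)–(5) we may differentiate under the integral sign.

Now integrate (4) over two regions. The region $U\le2(M_1+M_2)(rW)^2$ contributes $\lesssim(rW)^\beta f_\tau$. On its complement, (3) gives

$$e^{-H}\le e^{-U/2-M_2W^2}\le e^{-U/2}f_{\tau'},$$

so by (5) the contribution is $\lesssim(rW)^\beta f_{\tau'}$. ∎

On a small closed ball of $\mathbb R^s$ around $\theta_0$, the map $\theta\mapsto\tau$ is smooth. Taking $\tau'=\tau$ in Lemma 1, we find that on this ball the $\theta$-derivatives of orders one to three satisfy

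$$|\partial f_\theta|\lesssim W^\beta f_\theta,\qquad|\partial\log f_\theta|\lesssim W^{3\beta}.\tag{6}$$

For any statistic $T$ with $|T|\le W^2$, Taylor's formula then gives

$$E_{\theta_0+\delta}T=\int T\Big(f_0+\delta^T\nabla f_0+\tfrac12\delta^T\nabla^2f_0\,\delta\Big)dz+O(\|\delta\|^3),\tag{7}$$

because the integral form of the remainder is $\lesssim\|\delta\|^3\int_0^1E_{\theta_0+t\delta}W^{\beta+2}\,dt$. The choice $T=1$ shows that $\nabla f_0$ and $\nabla^2f_0$ integrate to zero. Thus

$$E_{\theta_0}\nabla\log f_0=0,\qquad -E_{\theta_0}\nabla^2\log f_0=F_0.\tag{8}$$

### 3.2 Identifiability and Fisher's information matrix

The original theorem presupposes that $\theta_0$ is identified and that $BF_0B^T$ is invertible. We verify both with a marked version of the moment formulas of Møller et al. (1998).

**Lemma 2.** *Under assumption A2, (a) the only $\theta\in\bar\Theta$ with $f_\theta=f_0$ almost everywhere is $\theta_0$, and (b) $BF_0B^T$ is positive definite.*

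*Proof.* For $x,x'\in\mathcal S$ and $t,t'\in\{-1,0,1\}$, put $\zeta=(\gamma(x),t\gamma(x))$ and $\zeta'=(\gamma(x'),t'\gamma(x'))$. Define

$$\rho=\zeta^T\alpha+\tfrac12\zeta^TK\zeta+\tfrac12\sigma^2t^2,$$

and define $\rho'$ likewise. Conditioning on $\varepsilon$ and using the normal moment generating function, we get for measurable $S_1\subseteq\mathcal S$ and $S_2\subseteq\mathcal S^2$

$$E_\theta\sum_{j:\,x_j\in S_1}e^{ty_j}=\int_{S_1}e^{\rho},\qquad E_\theta\sum_{j\ne l:\,(x_j,x_l)\in S_2}e^{ty_j+t'y_l}=\int_{S_2}e^{\rho+\rho'+\zeta^TK\zeta'}.\tag{9}$$

So $f_\theta$ determines the functions $\rho$ and $\zeta^TK\zeta'$ almost everywhere. These functions are linear in $(\alpha,K,\sigma^2)$, and this linear map is injective because $J>0$. Indeed, $\zeta^TK\zeta'$ determines $K$, and then $\rho$ at $t=0,\pm1$ determines $\alpha$ and $\sigma^2$.

(a) The points $\theta$ and $\theta_0$ share $(\alpha,K,\sigma^2)$. The $\sigma_{uk}^2$ are the $p_1$ largest eigenvalues of $K_{11}J$, with eigenvectors $c_k$. These eigenvalues are simple, so the $c_k$ agree with the true ones up to sign. The signs agree by A2 and $c_{k1}\ge0$. The same holds for $\sigma_v^2$ and $D$, and (2) determines $\Sigma$.

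(b) Suppose $A\delta=0$ and $\delta^TF_0\delta=0$, and let a dot denote the derivative at $\theta_0$ in the direction $\delta$. Then $\dot f=0$ almost everywhere, so by (7) the expectations (9) have derivative zero. By the injectivity above, so does $(\alpha,K,\sigma^2)$. Since $A\delta=0$, so does $C^TJC$.

Differentiating $K_{11}JC=C\operatorname{diag}(\sigma_u^2)C^TJC$ now gives

$$(K_{11}J-\sigma_{uk}^2I)\dot c_k=2\sigma_{uk}\dot\sigma_{uk}\,c_k.$$

Multiplying on the left by $c_k^TJ$ shows that $\dot\sigma_{uk}=0$. As the eigenvalue is simple, $\dot c_k$ is a multiple of $c_k$, and $c_k^TJ\dot c_k=0$ forces $\dot c_k=0$. Likewise $\dot D=0$. Finally $0=\dot K=\operatorname{diag}(C,D)\,\dot\Sigma\,\operatorname{diag}(C,D)^T$ gives $\dot\Sigma=0$. Hence $\delta=0$. ∎

### 3.3 Consistency

The next lemma shows that a positive proportion of the subjects penalize large parameters. Lemma 1 will show that the other subjects cannot make up for this.

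**Lemma 3.** *Under assumption A2, there are a set $\mathcal G$ with $\Pr(Z\in\mathcal G)>0$ and a constant $M_0$ such that $f_\tau(z)/f_0(z)\le M_0/r(\tau)$ for all $z\in\mathcal G$ and all $\tau$.*

*Proof.* It suffices to show that $\sup_\tau r(\tau)f_\tau(Z)$ is finite with positive probability. The supremum is measurable by continuity in $\tau$.

Since $J>0$, with positive probability $m=q+1$ and the square matrix $(\Gamma,y)$ is invertible. Almost surely, each $\gamma(x_j)$ lies in the essential range of $\gamma$. Fix such a $z$; constants in the rest of this proof may depend on it.

The function $\chi(a)=\sum_ja^T\gamma(x_j)-\Lambda(a)$ is concave, and $\chi(ta)\to-\infty$ as $t\to\infty$ for every $a\ne0$. Indeed, if $a^T\gamma>0$ on a set of positive measure, then $\Lambda(ta)$ grows exponentially. Otherwise all the $a^T\gamma(x_j)$ are nonpositive, and one is negative because $\Gamma$ has rank $q$. The closed convex set $\{\chi\ge\chi(0)-1\}$ is therefore bounded, and concavity gives $\chi(a)\le M-\|a\|/M$. So the first factor of (1) is $\lesssim1/(1+\|a\|^2)$.

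Next, $\|y-\Gamma b\|^2/\sigma^2\gtrsim\|(1/\sigma,b/\sigma)\|^2$. Since $m\ge2$, the quantity $\sigma^{-m}(\sigma^2+\sigma^{-2}+\|b\|^2)$ is a polynomial in $(1/\sigma,b/\sigma)$. So the second factor of (1) is $\lesssim1/(\sigma^2+\sigma^{-2}+\|b\|^2)$. Therefore

$$f_\tau(z)\lesssim E\,\frac1{\sigma^2+\sigma^{-2}+\|\alpha+L\varepsilon\|^2}.$$

In particular, $(\sigma+\sigma^{-1})f_\tau(z)$ is bounded.

Write the $i$th coordinate of $\alpha+L\varepsilon$ as $X=\alpha_i+l_iN$, where $l_i$ is the norm of the $i$th row of $L$ and $N$ is standard normal with density $\varphi$. Since $(1+|t|)\varphi(t)\le1$,

$$E\,\frac{|\alpha_i|+l_i}{1+X^2}\le E\,\frac{|X|+l_i(1+|N|)}{1+X^2}\le\frac12+\int\frac{l_i\,dt}{1+(\alpha_i+l_it)^2}\le\frac12+\pi.$$

Summing over $i$ shows that $(\|\alpha\|+\|L\|)f_\tau(z)$ is bounded too. ∎

**Lemma 4.** *Under assumptions A1–A3, $\ell_n$ has a maximizer in $\Theta$ with probability tending to one, and $\hat\theta_n\overset P\to\theta_0$.*

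*Proof.* Let $R_n(\tau)=n^{-1}\sum_i\log\{f_\tau(Z_i)/f_0(Z_i)\}$. We treat large parameters first.

Put $g_\tau=\log(1+f_\tau/f_0)\ge0$. Then $E_{\theta_0}e^{g_\tau}=2$, and Lemma 1 gives $\|\nabla_\tau g_\tau\|\lesssim(rW)^\beta$. For each integer $j\ge2$, choose a $j^{-\beta}$-net of the convex set $\{r\le j\}$ consisting of at most $j^M$ of its points, with $M$ free of $j$. By Markov's inequality, the bound

$$\sum_ig_\tau(Z_i)\le n+(M+2)\log j$$

holds for all $j$ and all $\tau$ in the $j$th net, except on an event of probability at most $(2/e)^n\sum_jj^{-2}\to0$.

Given any $\tau$, move to the nearest point of the net with $j=\lceil r(\tau)\rceil$. This changes the sum by $\lesssim\sum_iW(Z_i)^\beta$. By the law of large numbers, with probability tending to one,

$$\sum_ig_\tau(Z_i)\le M_3\{n+\log r(\tau)\}\qquad\text{for all }\tau.$$

Also with probability tending to one, a proportion at least $\pi_0=\Pr(Z\in\mathcal G)/2$ of the sample lies in $\mathcal G$. Lemma 3 gives $\log(f_\tau/f_0)\le g_\tau-1_{\mathcal G}\log(r/M_0)$. On these events, for all $\tau$ with $r\ge M_0$,

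$$R_n(\tau)\le M_3+\frac{M_3}{n}\log r-\pi_0\log\frac r{M_0}.$$

When $n\ge2M_3/\pi_0$, the right side is below $-1$ for all $r$ exceeding a fixed $r_0$.

Now fix $\Delta>0$. The set $\mathcal K=\{\theta\in\bar\Theta:r\le r_0,\ \|\theta-\theta_0\|\ge\Delta\}$ is compact, because the constraints bound $C$ and $D$, and (2) bounds $\Sigma$. By Lemma 1, $\log f_\tau$ is integrable and has Lipschitz constant $\lesssim W^\beta$ on $\{r\le r_0\}$. The law of large numbers on finite nets shows that $R_n$ converges there, uniformly in probability, to the continuous function $E_{\theta_0}\log(f_\tau/f_0)$. By Jensen's inequality and Lemma 2(a), this limit is negative on $\mathcal K$. As $\theta\mapsto\tau$ is continuous on $\bar\Theta$, it is bounded away from zero on $\mathcal K$.

Thus, with probability tending to one, $R_n$ lies below a negative constant on all of $\{\theta\in\bar\Theta:\|\theta-\theta_0\|\ge\Delta\}$. Since $P\ge0$,

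$$\ell_n(\theta)-\ell_n(\theta_0)\le R_n(\tau)+\xi_n^TP(\theta_0).$$

By A3, $\ell_n(\theta)<\ell_n(\theta_0)$ throughout that set, again with probability tending to one. For small $\Delta$ the set $\Theta\cap\{\|\theta-\theta_0\|\le\Delta\}$ is compact. So a global maximizer exists, and every maximizer lies within $\Delta$ of $\theta_0$. ∎

### 3.4 Asymptotic normality

**Theorem 5.** *In the model of Section 2, under assumptions A1–A4,*

$$\sqrt n(\hat\theta_n-\theta_0)\overset D\to N\big(-V\,\mathsf DP(\theta_0)^T\kappa,\ V\big),\qquad V=B^T(BF_0B^T)^{-1}B.$$

*Proof.* For any symmetric matrix $S$, moving $C$ in the direction $CS$ changes $C^TJC$ at rate $2S$, and similarly for $D$. So $A(\theta)$ has full row rank on $\Theta$. By Lemma 4 and A2, with probability tending to one, $\hat\theta_n$ is a maximizer close to $\theta_0$ at which no inequality constraint is active. Lagrange's rule then gives a vector $\lambda_n$ with

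$$A(\hat\theta_n)^T\lambda_n=\nabla\ell_n(\hat\theta_n)=\nabla\ell_n(\theta_0)-F_n(\hat\theta_n-\theta_0),$$

where $F_n=-\int_0^1\nabla^2\ell_n\{\theta_0+t(\hat\theta_n-\theta_0)\}\,dt$.

Let $\bar\theta_n=(\hat\theta_n+\theta_0)/2$. Since $h$ is quadratic,

$$0=h(\hat\theta_n)-h(\theta_0)=A(\bar\theta_n)(\hat\theta_n-\theta_0).$$

These two equations form the exact system

$$\begin{pmatrix}F_n&A(\hat\theta_n)^T\\A(\bar\theta_n)&0\end{pmatrix}\begin{pmatrix}\sqrt n(\hat\theta_n-\theta_0)\\\sqrt n\,\lambda_n\end{pmatrix}=\begin{pmatrix}\sqrt n\,\nabla\ell_n(\theta_0)\\0\end{pmatrix}.\tag{10}$$

The penalty is quadratic, so (6) gives

$$\|F_n+\nabla^2\ell_n(\theta_0)\|\lesssim\|\hat\theta_n-\theta_0\|\cdot\frac1n\sum_iW(Z_i)^{3\beta}\overset P\to0.$$

By (8), A3 and the law of large numbers, $F_n\overset P\to F_0$. The matrix in (10) therefore converges in probability to the matrix of the system

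$$F_0\delta+A^T\lambda=g,\qquad A\delta=0.$$

In any solution of this system, $\delta=B^T\tilde\delta$ and $BF_0B^T\tilde\delta=Bg$. Lemma 2(b) gives $\delta=Vg$. If $g=0$, then $\delta=0$ and hence $\lambda=0$, so the limiting matrix is invertible.

Finally, (8), A4 and the central limit theorem give

$$\sqrt n\,\nabla\ell_n(\theta_0)=\frac1{\sqrt n}\sum_i\nabla\log f_0(Z_i)-\mathsf DP(\theta_0)^T\sqrt n\,\xi_n\ \overset D\to\ G\sim N\big(-\mathsf DP(\theta_0)^T\kappa,\ F_0\big).$$

Slutsky's theorem applied to (10) yields $\sqrt n(\hat\theta_n-\theta_0)\overset D\to VG$. Since $VF_0V=V$, this is the stated distribution. ∎

The vector $VG$ is the unique maximizer of $G^T\delta-\frac12\delta^TF_0\delta$ over $\ker A$. This is the form in which the limit appears in the supplement of Gervini and Baur (2020).

## References

Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. *Annals of Mathematical Statistics* **29**, 813–828.

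Ekvall, K. O. and Jones, G. L. (2020). Consistent maximum likelihood estimation using subsets with applications to multivariate mixed models. *Annals of Statistics* **48**, 932–952.

Gervini, D. (2019). Doubly stochastic models for replicated spatio-temporal point processes. arXiv:1903.09253.

Gervini, D. and Baur, T. J. (2020). Joint models for grid point and response processes in longitudinal and functional data. *Statistica Sinica* **30**, 1905–1924, with Supplementary Material.

Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. *Annals of Statistics* **22**, 1993–2010.

Jiang, J. (2013). The subset argument and consistency of MLE in GLMM: Answer to an open problem and beyond. *Annals of Statistics* **41**, 177–195.

Møller, J., Syversveen, A. R. and Waagepetersen, R. P. (1998). Log Gaussian Cox processes. *Scandinavian Journal of Statistics* **25**, 451–482.

Silvey, S. D. (1959). The Lagrangian multiplier test. *Annals of Mathematical Statistics* **30**, 389–407.

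Van der Vaart, A. W. (2000). *Asymptotic Statistics*. Cambridge University Press.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* **20**, 595–601.
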